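# Stealing without Resetting: Sharp Lower Bounds for Averaged Reputation with Concave Demand and Score-Independent Maturity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatta, Naviglio and Tarantelli (2026) model an agent that attracts volume through an exponentially weighted score and may steal that volume at any time. Holding the value function fixed, they show that theft tempts an established agent more if it can keep its identity. We determine how much discipline survives in that case. We assume concave demand, a linear cost of staking, zero feedback after theft, and a maturity variable that evolves independently of the score.

Suppose there is no fixed penalty. For every effort cost, discount factor and update rate, full deterrence requires the net loot $g$ to be less than twice the net fee $p$. If $g>2p$, every optimal plan steals a share at least $(g-2p)/(2g-2p)$ of its discounted volume. Both bounds are sharp. At the fee and loot of the original paper and zero stake, the share exceeds 45%.

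If service quality converges and the limiting feedback and demand are positive, we also find the best possible lower bound on the long-run frequency of theft, at each discount factor and update rate. It is an explicit devil's staircase in the stake, and linear demand is extremal. An example shows that the bounds can fail when maturity depends on the score.

## 1 Introduction

A reputation score deters misconduct by making future business depend on present conduct. In many markets the score is an average of past feedback, and misconduct adds one bad entry to that average. The offender keeps its name and most of its score, and can repair the damage by serving later clients well.

Gatta, Naviglio and Tarantelli (2026), henceforth GNT, include this situation in their model of AI-agent markets as the *same-identity* mechanism. Their closed-form results concern the alternative, a forced identity reset. For the same-identity mechanism they provide a myopic staking threshold, sufficient conditions for monotone temptation, a comparison with reset at a fixed value function, and numerical evidence. These results leave room for a large improvement, since a patient agent and a well-chosen update rate might make most of the stake unnecessary. We therefore ask:

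> *If the agent keeps its identity, how little stake and how little theft can the most favorable demand curve deliver?*

We give three answers. All assume GNT's concave demand, a linear staking cost, zero feedback after theft, and maturity that does not depend on the score.

First, the score can stand in for less than one additional fee of collateral, however patient the agent is. Second, without a fixed penalty, a loot above twice the fee forces a positive share of volume to be stolen, and our bound on this share tends to one half as the ratio of loot to fee grows. These two bounds allow any effort cost and are sharp.

The third answer is exact at each discount factor and update rate. It concerns plans whose service quality converges, with positive limiting feedback and demand and no fixed penalty. We show that the fixed-quality problem has a threshold solution for every concave demand, that linear demand is the most disciplining, and that the least frequency of theft has a closed form.

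Section 2 recalls the model and Section 3 gives the first two bounds. Section 4 solves the fixed-quality problem, and Section 5 derives the least frequency of theft. Section 6 shows that the restriction on maturity is needed, and Section 7 closes the paper. Notation is collected in Appendix A and proofs in Appendix B.

### 1.1 Related Literature

The idea that future rents support honest service goes back to Klein and Leffler (1981) and Shapiro (1983). Friedman and Resnick (2001) study cheap identities. Recent work gives deterrence conditions based on identity prices (Choly et al., 2026) or on stake and reputation (Qazi, 2026; Shang et al., 2026). Aperjis and Johari (2010) ask when an average of ratings makes permanent truthfulness optimal, and Proposition 3.1 is a condition of that kind. Our main concern is the amount of theft when such conditions fail.

The closest analysis of persistent cheating is by Arcaklioglu and Eksin (2026). In a stochastic, average-reward model with an exponentially weighted score, they show that a threshold is optimal in a fluid limit. At a fixed update rate, they bound every policy by the fluid value plus a term linear in that rate. Our model is deterministic and discounted. Our threshold theorem is exact at every update rate, and our bounds are uniform over demand functions. Related dynamics with linear rewards appear in the rebounding bandits of Leqi et al. (2021).

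Our index is a Whittle (1988) index. The plan of verifying a threshold rule through positive marginal work and a monotone index is due to Niño-Mora (2020). Dance and Silander (2019) carried it out for Kalman filtering using mechanical words and majorization, and we follow their strategy. In their problem the cost of an action does not depend on the state, whereas the loot here does, so we give a self-contained proof.

The parametrization of orbits in Appendix B.3 is classical for contracted rotations (see Laurent and Nogueira, 2018). Devil's staircases are also familiar from lattice ground states (Hubbard, 1978; Bak and Bruinsma, 1982), which the undiscounted linear case resembles. The new point is that one staircase bounds the theft frequency for all concave demands. Finally, the summation in Proposition 3.2 uses a self-bounding property in the sense of Boucheron et al. (2000).

## 2 Model Environment

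### 2.1 States, Controls and Transitions

The state $(F,M)\in\mathcal X=[0,1]^2$ consists of a score and a maturity. In period $t$ the agent either deviates, that is, steals ($x_t=1$), or serves honestly ($x_t=0$) with quality $q_t\in[0,1]$. Fix $\beta,\lambda,\rho\in(0,1)$ and write $d=1-\lambda$.

**Assumption 1 (Same identity).** The state evolves by
$$F_{t+1}=dF_t+\lambda(1-x_t)s(q_t),\qquad M_{t+1}=(1-\rho)M_t+\rho\,\sigma(M_t).$$
The feedback $s:[0,1]\to[0,1]$ is continuous, concave and strictly increasing. The signal $\sigma:[0,1]\to[0,1]$ is continuous, concave and non-decreasing, with $\sigma(0)=0$.

This is GNT's mechanism $R^{same}$ with zero feedback after theft and $\sigma$ independent of $F$. Their numerical analysis makes both choices.

### 2.2 Volume and Payoffs

**Assumption 2 (Volume and costs).** The volume $v$ is continuous on $\mathcal X$ and continuously differentiable on $(0,1]^2$. It is non-decreasing and concave in each variable, and supermodular. It satisfies $v(0,M)=v(F,0)=0<v(1,1)$. The effort cost $c$ is continuous, increasing and strictly convex, with $c(0)=0$. The opportunity cost of the stake is linear, with coefficient $a\in[0,f)$.

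Here $f$ is the fee, $\theta\in(f,1]$ is the extractable share, $\kappa^S\in[0,\theta)$ is the stake ratio, and $\kappa^R\ge0$ is a fixed penalty. GNT use $\kappa^R=0$ for an agent that carries on under its degraded identity. Define
$$p=f-a\kappa^S,\qquad g=\theta-\kappa^S,\qquad e=g-p,\qquad \eta=\frac{\beta\lambda}{1-\beta d}.$$
Thus $p>0$ is the net fee and $g$ is the net loot, and $\beta\lambda<\eta<\beta$. We assume $e>0$ throughout, so that theft pays more than service.

Honest service yields $p\,v-c(q)$ and theft yields $g\,v-\kappa^R$. The agent maximizes the $\beta$-discounted sum of payoffs. The Bellman operator is a contraction on continuous functions (GNT, Section 4.2), so the value $V$ is continuous and optimal plans exist. The *temptation* $\Delta$ is the value of deviating now minus that of serving now. *Full deterrence* means $\Delta\le0$ on $\mathcal X$.

## 3 Lower Bounds for Arbitrary Effort Costs

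### 3.1 The Required Stake

GNT's myopic threshold $\bar\kappa^S=[\theta-f-\kappa^R/v(1,1)]/(1-a)$ ignores the future. The first result measures what the future can add.

**Proposition 3.1 (Stake bound).** *Under Assumptions 1–2, full deterrence implies*
$$g\le(1+\eta)\,p+\frac{\kappa^R}{v(1,1)},\tag{1}$$
*and hence $\kappa^S>\bar\kappa^S-f/(1-a)$. Conversely, if $g<(1+\eta)p+\kappa^R$, some economy satisfying the assumptions with $v(1,1)=1$ has full deterrence.*

See Appendix B.1 for the proof.

### 3.2 The Stolen Share

Failure of deterrence at some state would matter little if theft were rare. For a given plan, write $v_t=v(F_t,M_t)$, and let
$$N=\sum_{t\ge0}\beta^tv_t,\qquad S=\sum_{t\ge0}\beta^tx_tv_t$$
be the discounted total and stolen volumes.

**Proposition 3.2 (Share bound).** *Under Assumptions 1–2, every optimal plan from every initial state satisfies*
$$S\ \ge\ \frac{g-2p}{2(g-p)}\,N-\frac{\kappa^R}{2(g-p)(1-\beta)}.\tag{2}$$

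Appendix B.1 contains the proof. Corollary 5.3 shows that the coefficient of $N$ cannot be raised when $g>2p$.

**Remark 3.3.** Take GNT's values $\theta=0.7$ and $f=0.06$, with $\kappa^R=0$. More than 45% of volume is stolen at zero stake, and at least 37.5% at $\kappa^S=0.4$. The proof uses only that the score is a non-negative linear combination of the initial score and past feedback, with weights independent of the agent's actions. Sliding windows and running means therefore obey the same bound.

**Remark 3.4.** The bound separates GNT's two mechanisms at their own value functions. Suppose $\sigma(M)\ge M$ and $\kappa^R=0$, and let theft instead force a reset to the worthless state $(0,0)$. Theft is then worth $gv$, while serving forever with zero effort is worth at least $pv/(1-\beta d)$. With the values above, $\beta=0.95$, $\lambda=0.01$ and no stake, reset therefore deters theft at every state. In the same economy without reset, more than 45% of volume is stolen.

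## 4 Threshold Structure under Fixed Quality

Suppose maturity is stationary at $\bar M$ and honest service always has quality $\bar q$, with feedback $\bar s=s(\bar q)>0$. Put $y=F/\bar s$, $u(y)=v(\bar sy,\bar M)$ and $k=\kappa^R-c(\bar q)$. For $F_0\le\bar s$, and up to an additive constant, the agent solves
$$\max_{x_t\in\{0,1\}}\ \sum_{t\ge0}\beta^t\big[(p+ex_t)\,u(y_t)-kx_t\big],\qquad y_{t+1}=dy_t+\lambda(1-x_t),\quad y_0\in[0,1].\tag{3}$$
In this section $k$ is any real number. The function $u$ is any continuous, concave, non-decreasing function on $[0,1]$ with $u(0)=0$ that is continuously differentiable on $(0,1]$.

For $z\in(0,1)$, the *$z$-rule* deviates exactly when $y>z$. Let $T_z$ be its transition map and $m_z(y)=p+e\chi_{\{y>z\}}$ its margin, where $\chi$ is the indicator function. Define
$$P_z(y)=\sum_{t\ge0}(\beta d)^t\,(m_zu')(T_z^ty),\qquad I_u(z)=e\,u(z)-\beta\int_{dz}^{dz+\lambda}P_z(y)\,\mathrm dy.\tag{4}$$
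The index $I_u(z)$ turns out to be the fixed charge that makes the agent indifferent at score $z$.

**Proposition 4.1 (Threshold structure).** *The index $I_u$ is continuous and non-decreasing on $(0,1)$. For each $y\in(0,1)$, the temptation in problem (3) satisfies*
$$\Delta(y)=\bar w\,\big(I_u(y)-k\big)\quad\text{for some }\bar w\in\big[1-\beta,\ (1-\beta)^{-1}\big].$$
*In particular, a threshold rule is optimal, possibly one that always or never deviates.*

Write $I_{\rm lin}$ for the index of $u(y)=y$.

**Proposition 4.2 (Linear demand is extremal).** *For every such $u$ and every $z\in(0,1)$,*
$$I_u(z)\ \ge\ \frac{u(z)}{z}\,I_{\rm lin}(z).$$

Both results are proved in Appendix B.2.

**Remark 4.3.** GNT obtain a threshold in $F$ from their general monotonicity condition. Under $R^{same}$ and with their constants, that condition needs Lipschitz demand and $\beta(1-\lambda)<1/2$. Proposition 4.1 removes both restrictions for fixed quality and stationary maturity.

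## 5 The Least Frequency of Theft

For $j\ge1$ and $\varphi\in[0,1)$, set
$$\gamma_j=\lambda d^{\,j-1}\big[1+\lambda(\beta+\dots+\beta^j)\big],\qquad b_j(\varphi)=\lfloor(j+1)\varphi\rfloor-\lfloor j\varphi\rfloor .$$
Then define
$$G(\varphi)=\sum_{j\ge1}b_j(\varphi)\gamma_j,\qquad \varphi^*=\inf\Big\{\varphi\in[0,1):\ G(\varphi)\ge1-\frac{\eta p}{e}\Big\}.\tag{5}$$
The number $\varphi^*$ depends only on $\beta$, $\lambda$ and $g/p$.

Maturity moves monotonically to a limit $\bar M$. Call a plan *settled* if $v(1,\bar M)>0$ and its qualities in honest periods converge to some $\bar q$ with $s(\bar q)>0$. The second condition is void if there are finitely many honest periods.

Every optimal plan is settled when effort is cheap, meaning $c'(1)<\beta\lambda p\,s'(1)\,\partial_Fv(1,\bar M)$ with left derivatives. Indeed, in all sufficiently late honest periods, raising any $q_t<1$ would then pay for itself through the next period's volume alone.

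**Proposition 5.1 (Least frequency).** *Let Assumptions 1–2 hold, with $\kappa^R=0$.*

*(i) Every settled optimal plan satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}x_t\ \ge\ \varphi^*.$$

*(ii) The bound is best possible for each $(\beta,\lambda,p,g)$. Take $v=FM$, $\sigma=\sqrt M$, $s(q)=q$, $c(q)=\varepsilon q^2$ and $M_0=1$. For any $\varphi>\varphi^*$ and all small enough $\varepsilon>0$, every optimal plan is settled and has upper frequency of theft at most $\varphi$.*

*(iii) On the range of stakes with $e>0$, the function $\kappa^S\mapsto\varphi^*$ is continuous, non-increasing, and locally constant outside a set of measure zero. Moreover,*
$$\Big|\varphi^*-\frac{(e-\eta p)_+}{(1+\eta)\,e}\Big|\le\lambda.\tag{6}$$

The proof occupies Appendix B.3.

**Remark 5.2.** Take $\theta=0.7$, $f=0.06$, $a=0.03$, $\beta=0.95$ and $\lambda=0.1$. At $\varphi=1/2$, the function $G$ jumps from $\sum_{j\text{ even}}\gamma_j\approx0.800$ to $\sum_{j\text{ odd}}\gamma_j\approx0.855$. Hence $\varphi^*=1/2$ for all stakes between $0.45$ and $0.50$. Even with half of the volume posted as collateral, a settled optimal plan steals in at least half of all periods in the long run.

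Slow updating does not help. If $\lambda\to0$ with $\beta$ fixed, as in GNT's small-update regime, then $\eta\to0$ and (6) gives $\varphi^*\to1$.

**Corollary 5.3 (The share bound is sharp).** *Fix $g>2p$ and $\kappa^R=0$. Over all $\beta$ and $\lambda$, all economies satisfying Assumptions 1–2, and all optimal plans with $N>0$, the infimum of $S/N$ is $(g-2p)/(2g-2p)$.*

This is also proved in Appendix B.3.

## 6 Score-Dependent Maturity

GNT's general model lets $\sigma$ depend on $F$. Our lower bounds do not extend to that class.

**Proposition 6.1 (Deterrence through maturity).** *Fix $\lambda,\rho,p,g$ and an effort cost, and let $\kappa^R=0$. Take $v(F,M)=FM$ and $s(q)=\beta+(1-\beta)q$, and replace $\sigma(M)$ by $\sigma(F,M)=FM$. For all $\beta$ close enough to 1, full deterrence holds.*

The argument is in Appendix B.4.

**Remark 6.2.** In this example a temporary fall in the score causes a permanent proportional loss of maturity. The punishment then outlasts the bad review, and its value grows without bound as the agent becomes patient.

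## 7 Conclusion

With concave demand and score-independent maturity, GNT's myopic stake is within $f/(1-a)$ of a necessary stake under the same-identity mechanism. Without a fixed penalty, theft is substantial once the loot is well above twice the fee. Better guarantees require a change in the mechanism, such as a reset or a maturity that responds to the score.

The exact frequency bound is proved only for settled plans. GNT's calibrated effort cost does not meet our cheap-effort condition, so for that cost only the bounds of Section 3 apply unconditionally. Whether Proposition 5.1(i) also holds when quality keeps fluctuating remains open.

## A Symbols

| Symbol | Meaning |
|---|---|
| $F,\ M,\ y$ | Score, maturity, rescaled score |
| $x_t,\ q_t$ | Theft indicator, service quality |
| $\beta,\ \lambda,\ d$ | Discount factor, update rate, $1-\lambda$ |
| $p,\ g,\ e$ | Net fee, net loot, $g-p$ |
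| $\eta$ | $\beta\lambda/(1-\beta d)$ |
| $N,\ S$ | Discounted total and stolen volume |
| $u,\ k$ | Demand and net fixed charge in problem (3) |
| $T_z,\ m_z$ | Transition and margin of the $z$-rule |
| $I_u$ | Index (4) |
| $G,\ \varphi^*$ | Jump function and least frequency (5) |

## B Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 3.1.** Under full deterrence, some optimal plan from $(1,1)$ never deviates. Replace its first action by theft and keep all later actions. The immediate gain is at least $e\,v(1,1)-\kappa^R$.

Maturity is unaffected. At time $t\ge1$ the score falls by at most $\lambda d^{t-1}$, to a level at least $d^t$. By concavity and supermodularity, volume falls by at most $v(d^{t-1},1)-v(d^t,1)$. Since $v(d^t,1)\ge d^tv(1,1)$, the discounted loss is at most
$$p\Big[\beta v(1,1)-(1-\beta)\sum_{t\ge1}\beta^tv(d^t,1)\Big]\le\eta\,p\,v(1,1).$$
Optimality gives (1). The bound on the stake follows from $e-\kappa^R/v(1,1)=(1-a)(\bar\kappa^S-\kappa^S)$ and $\eta p<f$.

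For the converse, take $v=FM$, $\sigma=\sqrt M$ and $s(q)=1-\varepsilon+\varepsilon q$, with $\varepsilon\in(0,1)$ such that $e-\kappa^R\le(1-\varepsilon)\eta p$. In any plan from $(F,M)$, replace an initial theft by service with $q=0$. The immediate loss is $eFM-\kappa^R\le(e-\kappa^R)M$. Since $M_t\ge M$ and every margin is at least $p$, the later gain is at least $(1-\varepsilon)\eta pM$. Hence $\Delta\le0$. ∎

**Proof of Proposition 3.2.** Fix an honest period $t$ of an optimal plan, and replace only that action by theft. Maturity is unaffected. At each time $n>t$ the score falls by $\delta_{tn}=\lambda s(q_t)d^{\,n-t-1}$.

By concavity and $v(0,M)=0$, volume at time $n$ falls by at most $v_n\delta_{tn}/F_n$, where $0/0=0$. Optimality therefore gives
$$\beta^t(ev_t-\kappa^R)\le\sum_{n>t}\beta^n(p+ex_n)\,v_n\frac{\delta_{tn}}{F_n}.$$
For each $n$, the sum of $\delta_{tn}$ over honest $t<n$ is at most $F_n$. Summing over all honest $t$ yields
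$$e(N-S)-\frac{\kappa^R}{1-\beta}\le pN+eS,$$
which rearranges to (2). ∎

### B.2 Proofs of Section 4

**Lemma B.1 (Counting).** *Let $(y_t,x_t)$ and $(y_t',x_t')$ follow the dynamics in (3), with $y_0\ge y_0'$. Suppose that $x_t\ge x_t'$ whenever $y_t\ge y_t'$. Then $D_n:=\sum_{t<n}(x_t-x_t')\ge0$ for all $n$.*

*Proof.* Summation by parts gives
$$y_n-y_n'=d^n(y_0-y_0')-\lambda D_n+\lambda^2\sum_{t<n}d^{\,n-1-t}D_t.$$
Assume $D_0,\dots,D_n\ge0$. If $D_n\ge1$, then $D_{n+1}\ge0$. If $D_n=0$, then $y_n\ge y_n'$, so $x_n\ge x_n'$ and again $D_{n+1}\ge0$. ∎

We also use a simple property of $J=[dz,dz+\lambda]$, which contains $z$ in its interior. The map $T_z$ has slope $d$ on each branch and sends
$$(z,\,dz+\lambda]\ \text{ onto }\ (dz,\,d^2z+d\lambda],\qquad [dz,\,z]\ \text{ onto }\ [d^2z+\lambda,\,dz+\lambda].\tag{7}$$
The first image lies strictly below the second. Thus $T_z$ maps $J$ injectively into itself. Every orbit in $[0,1]$ enters $J$ in finite time.

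**Proof of Proposition 4.1.** Write $I=I_u$. From state $y$, compare two plans: one deviates first, the other serves first, and both follow the $z$-rule afterwards. Let $A(y,z,k)$ be the payoff of the first minus that of the second. Let $w(y,z)$ be the corresponding difference in discounted numbers of deviations. Then
$$A(y,z,k)=A(y,z,0)-k\,w(y,z),\qquad 1-\beta\le w(y,z)\le(1-\beta)^{-1}.\tag{8}$$
The lower bound holds because $w=(1-\beta)\sum_{t\ge0}\beta^tD_{t+1}$, where $D_1=1$ and all $D_t\ge0$ by Lemma B.1.

*Step 1: the value of the $z$-rule at $k=I(z)$.* An orbit from $y$ stays at or above $\min(y,dz)$, so $P_z$ is bounded on compact subsets of $(0,1]$. Let $U$ be an indefinite integral of $P_z$. Since $P_z=m_zu'+\beta d\,P_z\circ T_z$, the continuous functions
$$U(y)-pu(y)-\beta U(dy+\lambda)\ \text{ on }(0,z],\qquad U(y)-gu(y)-\beta U(dy)\ \text{ on }[z,1]$$
are constant. Add a constant to $U$ so that the first is zero. Evaluating at $y=z$ shows that the second equals $-I(z)$. Hence $U$ is the value of the $z$-rule at $k=I(z)$, and
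$$\Phi(y,z):=A(y,z,I(z))=e\,u(y)-\beta\int_{dy}^{dy+\lambda}P_z.\tag{9}$$
In particular $\Phi(z,z)=0$. For each $z_0>0$ there is a constant $L$ such that $|\Phi(y,z)|\le L(y-z)$ whenever $z_0\le z\le y<1$.

*Step 2: moving the threshold.* Let $z_0\le z<z'<1$ and keep $k=I(z)$. The two rules differ only on $(z,z']$. Telescope along the $z'$-orbit $(y_t)$ of any positive state. The value of the $z'$-rule minus that of the $z$-rule equals
$$-\sum_{t\ge0}\beta^t\chi_{\{z<y_t\le z'\}}\,\Phi(y_t,z).$$
Let $B(y,z,z')$ be the total discounted number of visits to $(z,z']$ by the $z'$-orbits of $dy$ and $dy+\lambda$. Together with (8), this gives
$$\big|\Phi(y,z')-\Phi(y,z)+\big(I(z')-I(z)\big)w(y,z')\big|\le L\,(z'-z)\,B(y,z,z').\tag{10}$$
Taking $y=z'$ shows that $I$ is locally Lipschitz.

Call $z$ *generic* if no finite non-empty composition of $y\mapsto dy$ and $y\mapsto dy+\lambda$ fixes it. All but countably many $z$ are generic. For generic $z$, the orbits
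$$\ell_t=T_z^t(dz),\qquad r_t=T_z^t(dz+\lambda),\qquad t\ge0,$$
never hit $z$. Any finite initial segment of their actions is therefore stable under small changes of the starting point and the threshold. It follows that $P_z$ is continuous at $dz$ and $dz+\lambda$, and that $B(z',z,z')\to0$ as $z'\downarrow z$. By (9) and (10),
$$\frac{I(z')-I(z)}{z'-z}\,w(z',z')\ \longrightarrow\ E(z):=e\,u'(z)+\beta d\,\big[P_z(dz)-P_z(dz+\lambda)\big].$$
Since $I$ is locally Lipschitz, it is non-decreasing once we show $E(z)\ge0$ for generic $z$.

*Step 3: comparing the two orbits.* We claim that for generic $z$, every $\xi\in J$ and every $n\ge0$,
$$\#\{t\le n:\ell_t\le\xi\}\ \ge\ \#\{t\le n:r_t\le\xi\}.\tag{11}$$
Order $\mathbb Z\times J$ lexicographically, and define $\tilde T(i,y)=(i+\chi_{\{y>z\}},\,T_zy)$. By (7), this map is strictly increasing. It commutes with the shift $\tau(i,y)=(i+1,y)$.

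Put $\tilde\ell_t=\tilde T^t(1,dz)$ and $\tilde r_t=\tilde T^t(0,dz+\lambda)$. The inequalities $\tilde r_t<\tilde\ell_t<\tau\tilde r_t$ hold at $t=0$, and hence for all $t$. So the first coordinates of $\tilde\ell_t$ and $\tilde r_t$ differ by some $i_t\in\{0,1\}$, with $i_0=1$. The number of points of $\mathbb Z\times\{\xi\}$ in $[\tilde r_t,\tilde\ell_t)$ is
$$\nu_t=i_t+\chi_{\{r_t\le\xi\}}-\chi_{\{\ell_t\le\xi\}}\in\{0,1\}.$$
Thus (11) is equivalent to $\sum_{t\le n}\nu_t\le\sum_{t\le n}i_t$.

Let $K_t=[\tilde r_t,\tilde\ell_t]$, and suppose $\nu_{t_0}=\nu_t=1$ with $t_0<t$. Then $K_{t_0}$ meets a shift of $K_t$. A strictly increasing map sends the endpoints of disjoint closed intervals to the endpoints of disjoint closed intervals. Hence $K_0$ meets a shift of $K_{t-t_0}$.

The interval $K_0$ consists of two points, whose second coordinates are the endpoints of $J$. By (7) and genericity, $\ell_{t-t_0}$ and $r_{t-t_0}$ lie in the interior of $J$. If $i_{t-t_0}$ were zero, every point of $K_{t-t_0}$ would have an interior second coordinate. Therefore $i_{t-t_0}=1$.

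Take $t_0$ to be the first time with $\nu_{t_0}=1$, if there is one. Then $t\mapsto t-t_0$ injects $\{t\le n:\nu_t=1\}$ into $\{t\le n:i_t=1\}$. This proves (11).

*Step 4: monotonicity.* The function $\psi=m_z\cdot(u'-u'(z))$ is non-increasing. Indeed, it is non-increasing on each side of $z$, non-negative on the left and non-positive on the right. Substituting $m_zu'=\psi+u'(z)m_z$ gives
$$E(z)=e\,u'(z)\,\hat w+\sum_{t\ge0}(\beta d)^{t+1}\big[\psi(\ell_t)-\psi(r_t)\big].$$
Here $\hat w$ is $w(z,z)$ computed with discount factor $\beta d$, so it is positive by (8). By (11), every partial sum of $\psi(\ell_t)-\psi(r_t)$ is non-negative. Summation by parts gives $E(z)\ge0$.

*Step 5: optimality.* Apply the telescoping of Step 2 to deviation counts. The discounted number of deviations under the $z$-rule exceeds that under the $z'$-rule by $\sum_t\beta^t\chi_{\{z<y_t\le z'\}}w(y_t,z)$. These counts lie in $[0,(1-\beta)^{-1}]$ and $w\ge1-\beta$. So for fixed $y$ and any increasing sequence of thresholds,
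$$\sum_iB(y,z_i,z_{i+1})\le2(1-\beta)^{-2}.$$
Sum (10) over a partition of the interval between $z$ and $y$, and let the mesh tend to zero. The total error vanishes. Since $I$ is non-decreasing and $\Phi(y,y)=0$,
$$\Phi(y,z)=\bar w\,\big(I(y)-I(z)\big)\quad\text{for some }\bar w\in\big[1-\beta,\,(1-\beta)^{-1}\big].\tag{12}$$

Suppose $k=I(z)$ for some $z$. By (12), no one-period change improves the $z$-rule on the invariant set $(0,1)$. The rule is therefore optimal, and $\Delta(y)=\Phi(y,z)$.

Suppose instead that $k<I(z)$ for all $z$. For $z<y$, equations (8) and (12) give
$$A(y,z,k)=\Phi(y,z)+\big(I(z)-k\big)w(y,z)=\bar w\,\big(I(y)-k\big),$$
with $\bar w$ in the same range. As $z\downarrow0$, the value of the $z$-rule converges pointwise on $(0,1)$ to the value of always deviating. That rule therefore admits no one-period improvement, and the formula for $\Delta$ follows. If $k>I(z)$ for all $z$, let $z\uparrow1$ and argue in the same way for never deviating. ∎

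**Proof of Proposition 4.2.** By (7), $T_z^t$ is injective on $J$ and piecewise affine with slope $d^t$. Changing variables in (4) gives
$$I_u(z)=e\,u(z)-\int_Ju'\,m_z\,\omega,\qquad \omega=\sum_{t\ge0}\beta^{t+1}\chi_{T_z^t(J)}.$$
The density $\omega$ does not depend on $u$. It is at least $\beta$ on $J$, and its integral is $\sum_t\beta^{t+1}\lambda d^t=\eta$.

Let $\Omega(\xi)=\int_{J\cap[0,\xi]}m_z\omega$, so that $\Omega(1)\ge p\eta$. For $\xi\in[dz,z]$ we have $dz+\lambda-\xi\ge1-\xi/z$, because both sides are affine in $\xi$ and the inequality holds at both endpoints. Using $\beta>\eta$,
$$\Omega(\xi)\le p\big[\eta-\beta(dz+\lambda-\xi)\big]\le p\eta\,\frac{\xi}{z}\le\Omega(1)\,\frac{\xi}{z}.$$
Hence $\Omega(\xi)\le\Omega(1)\min(1,\xi/z)$ for every $\xi\in[0,1]$. The probability density $m_z\omega/\Omega(1)$ thus stochastically dominates the uniform density on $[0,z]$.

Since $u'$ is non-increasing, $\int_Ju'm_z\omega\le\Omega(1)\,u(z)/z$. The claim follows from $I_{\rm lin}(z)=ez-\Omega(1)$. ∎

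### B.3 Proofs of Section 5

**Lemma B.2 (Irrational frequencies).** *For irrational $\varphi\in(0,1)$, let*
$$z_\varphi=1-\lambda\sum_{j\ge1}d^{\,j-1}b_j(\varphi)\in(0,1).$$
*From every state, the $z_\varphi$-rule deviates with frequency $\varphi$. Moreover, $I_{\rm lin}(z_\varphi)$ has the sign of $e\,(1-G(\varphi))-\eta p$.*

*Proof.* Write $z=z_\varphi$ and $b_j=b_j(\varphi)$. Define the 1-periodic functions $X(\alpha)=\lfloor\alpha+\varphi\rfloor-\lfloor\alpha\rfloor$ and
$$Y(\alpha)=1-\lambda\sum_{j\ge1}d^{\,j-1}X(\alpha-j\varphi)=1+\lambda^2\sum_{j\ge1}d^{\,j-1}\big(\lfloor\alpha-j\varphi\rfloor-\lfloor\alpha\rfloor\big).$$
The first expression gives $Y(\alpha+\varphi)=dY(\alpha)+\lambda(1-X(\alpha))$ and $Y(-\varphi)=z$. The second shows that $Y$ is strictly increasing on $[0,1)$, because the points $j\varphi$ are dense modulo 1. It also shows that $Y$ is continuous at $-\varphi$. On $[0,1)$, we have $X(\alpha)=1$ exactly when $\alpha\ge1-\varphi$.

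Consequently $Y((t-1)\varphi)$, $t\ge0$, is the path from $z$ that deviates first and then follows the $z$-rule. Its actions are $1,0,b_1,b_2,\dots$. The left limits of $Y$ at the same points form the path that serves first, with actions $0,1,b_1,b_2,\dots$.

These paths pass through the two endpoints of $J$, and both have frequency $\varphi$. By Lemma B.1, every orbit in $J$ has that frequency, and hence so does every orbit.

At time $j+1\ge2$, the first path exceeds the second by $\lambda^2d^{\,j-1}$. For $u(y)=y$, therefore,
$$A(z,z,0)=ez+\beta\big[p\,dz-g(dz+\lambda)\big]+\lambda^2\sum_{j\ge1}\beta^{j+1}d^{\,j-1}(p+eb_j).$$
Substitute $g=p+e$ and the formula for $z$. The coefficient of $p$ is $-\beta\lambda(1-\eta)=-(1-\beta)\eta$. The coefficient of $e$ is
$$1-\beta-\sum_{j\ge1}b_j\,\lambda d^{\,j-1}\big(1-\beta d-\lambda\beta^{j+1}\big)=(1-\beta)\big(1-G(\varphi)\big).$$
Finally, $A(z,z,0)=I_{\rm lin}(z)\,w(z,z)$ by (8) and $\Phi(z,z)=0$, and $w>0$. ∎

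**Proof of Proposition 5.1.** We begin with (iii). The weights $\gamma_j$ are strictly decreasing, since $\gamma_{j+1}/\gamma_j\le d(1+\lambda)<1$. They sum to $1+\eta$. Summation by parts gives
$$G(\varphi)=\sum_{j\ge1}\lfloor(j+1)\varphi\rfloor\,(\gamma_j-\gamma_{j+1}).$$
So $G$ increases strictly from $G(0)=0$ to $G(1^-)=1+\eta$. It jumps at every rational in $(0,1)$ and equals the sum of its jumps. Its generalized inverse is therefore continuous, and constant on each interval skipped by a jump. These intervals have full measure in $[0,1+\eta)$.

The ratio $p/e$ has derivative $(f-a\theta)/e^2>0$ in $\kappa^S$. This proves the first statement of (iii).

Next, $|\lfloor(j+1)\varphi\rfloor-j\varphi|\le1$ gives
$$|G(\varphi)-(1+\eta)\varphi|\le\gamma_1=\lambda(1+\beta\lambda)\le\lambda(1+\eta),$$
and (6) follows.

(i) We may assume $\varphi^*>0$ and infinitely many honest periods. Fix an irrational $\varphi\in(0,\varphi^*)$ and put $z=z_\varphi$. By Lemma B.2, $I_{\rm lin}(z)>0$.

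Consider problem (3) for the limits $\bar q$ and $\bar M$ of the given plan. There $u(z)>0$ and $k=-c(\bar q)\le0$, so Proposition 4.2 gives $I_u(z)>0\ge k$. By Proposition 4.1, and by continuity of $\Delta$ at $y=1$,
$$\Delta(y)\ge(1-\beta)I_u(z)>0\qquad\text{for all }y\in[z,1].$$
Let $Q_n$ be the number of deviations in the first $n$ periods under the $z$-rule started at 0. By Lemma B.1, every optimal plan of (3), from any state, deviates at least $Q_n$ times in its first $n$ periods. By Lemma B.2, $Q_n/n\to\varphi$.

Fix $n$. Suppose the settled plan has fewer than $Q_n$ deviations in $[t,t+n)$ for infinitely many $t$. Pass to a subsequence of these times along which $F_t$ and every $x_{t+j}$ converge. The limit plan starts at some $(F,\bar M)$ with $F\le\bar s$, and uses quality $\bar q$ in every honest period.

Tails of an optimal plan are optimal. By continuity of $V$ and dominated convergence, the limit plan is optimal too. It is in particular optimal in (3), yet it has fewer than $Q_n$ deviations in its first $n$ periods, a contradiction.

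Thus every sufficiently late window of length $n$ contains at least $Q_n$ deviations, and the lower frequency is at least $Q_n/n$. Let $n\to\infty$ and then $\varphi\uparrow\varphi^*$.

(ii) Since $\varphi^*<1$, it suffices to treat irrational $\varphi\in(\varphi^*,1)$. Then $I_{\rm lin}(z_\varphi)<0$ by Lemma B.2. Choose
$$0<\varepsilon<\min\{\beta\lambda p/2,\ -I_{\rm lin}(z_\varphi)\}.$$
Maturity stays at 1. The marginal cost of quality is below $\beta\lambda p$, so every honest period of an optimal plan has $q=1$. The plan is therefore settled and solves (3) with $u(y)=y$ and $k=-\varepsilon$.

By Proposition 4.1 and continuity at 0, service is strictly optimal on $[0,z_\varphi]$. By Lemma B.1, the plan's cumulative number of deviations never exceeds that of the $z_\varphi$-rule from the same state. That rule has frequency $\varphi$. ∎

**Proof of Corollary 5.3.** Put $\varphi_0=(g-2p)/(2g-2p)\in(0,1/2)$. Proposition 3.2 gives $S/N\ge\varphi_0$.

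For the reverse inequality, fix $\lambda<\varphi_0/2$ and irrationals
$$\varphi_1\in(\varphi_0-2\lambda,\ \varphi_0-\lambda),\qquad \varphi_2\in(\varphi_0+\lambda,\ \varphi_0+2\lambda).$$
The thresholds $z_i=z_{\varphi_i}$ do not depend on $\beta$, and summation by parts gives $|z_i-(1-\varphi_i)|\le\lambda$. As $\beta\to1$ we have $\eta\to1$, so (6) eventually gives $\varphi_1<\varphi^*<\varphi_2$.

For each such $\beta$, take the economy of Proposition 5.1(ii) for $\varphi_2$, started at $(z_1,1)$. An optimal plan serves when $F\le z_2$ and deviates when $F\ge z_1$. Its volume therefore stays in $[dz_2,\,dz_1+\lambda]$.

Its cumulative deviations are bounded by those of the $z_2$-rule from $z_1$. That sequence does not depend on $\beta$ and has frequency $\varphi_2$. Hence
$$\limsup_{\beta\to1}\frac SN\le\varphi_2\,\frac{dz_1+\lambda}{dz_2}.$$
The right side tends to $\varphi_0$ as $\lambda\to0$. ∎

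### B.4 Proofs of Section 6

**Proof of Proposition 6.1.** Let $H$ be the value of the problem in which theft is forbidden. It suffices to show that one theft followed by $H$ is never better than $H$. Then $H$ solves the full Bellman equation, so $V=H$ and $\Delta\le0$.

From $(F,M)$, both actions lead to maturity $M'=(1-\rho+\rho F)M\ge(1-\rho)M$. Theft leads to score $dF$, and service with $q=0$ leads to $dF+\lambda\beta$.

Let $(F_t,M_t)$ be an optimal honest path from $(dF,M')$. Let $(\hat F_t,\hat M_t)$ be the path with the same qualities from $(dF+\lambda\beta,M')$. Then $\hat F_t\ge F_t\ge\beta(1-d^t)$, and
$$\hat M_1-M_1=\rho\lambda\beta M',\qquad \hat M_{t+1}-M_{t+1}\ge F_t\,(\hat M_t-M_t).$$
Put $\Pi=\prod_{j\ge1}(1-d^j)>0$. For $t\ge1$, the two volumes differ by at least
$$\rho\lambda\beta M'\prod_{j=1}^tF_j\ \ge\ \rho(1-\rho)\lambda\,\Pi\,\beta^{t+1}M.$$
The advantage of service over theft is therefore at least
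$$M\Big[p\,\rho(1-\rho)\lambda\,\Pi\,\frac{\beta^4}{1-\beta^2}-e\Big].$$
This is non-negative at every state once $\beta$ is close enough to 1. ∎
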